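# Global Optimization of Hölder Functions along Nearly Shortest α-Dense Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alienor method maximizes a Hölder function on the $n$-cube by running a univariate overestimator algorithm along an α-dense curve. We study how short the curve can be. For Euclidean distance, the least length of an α-dense curve is asymptotic, as $\alpha\to0$, to $\vartheta_n$ times the volume bound. We prove that $\vartheta_n\ge(1-o(1))\,n/(2e)$, which determines $\vartheta_n$ within a factor $O(\ln n)$. We then give an algorithm that adapts the curve to the objective function and certifies its answer. When the given Hölder constant exceeds the true one, the length of this curve is optimal, function by function, up to constants independent of the accuracy. If the function is also little Hölder, for instance Lipschitz, the length can be made optimal within any factor above 1, up to an additive constant.

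**Subject Areas:** Numerical Mathematics, Discrete Geometry

**Keywords:** Global Optimization, Hölder Functions, Alienor Method, α-Dense Curves, Covering Density

## 1. Introduction

In many models the objective function can be evaluated but not differentiated, and a regularity bound is the only means of proving that a computed maximum is global. Here the domain is $X=[0,1]^n$ with $n\ge2$, distances are Euclidean, and we are given $k>0$ and $\beta>1$ such that

$$|f(x)-f(y)|\le k|x-y|^{1/\beta}.\tag{1}$$

Gourdin, Jaumard and Ellaia [2], Lera and Sergeyev [3], and Rahal and Ziadi [4] designed convergent methods for this class. Yahyaoui and Ammar [1] prove convergence of a univariate overestimator algorithm. They apply it along an α-dense curve, in the sense of Mora and Cherruault [5], and show that $\alpha=(\varepsilon/k)^\beta$ loses at most $\varepsilon$ [1, Theorems 1 and 4]. Sahnoune, Guettal and Rahal [6] use such curves when $k$ is unknown. For Lipschitz functions, Hansen, Jaumard and Lu [7] and Bachoc, Cesari and Gerchinovitz [8] bound the number of evaluations by an integral depending on $f$; see also Zhao [9]. Those bounds do not concern curves.

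The worst-case cost of the univariate problem is proportional to the length of the curve. We therefore seek the optimal form of the reduction theorem of [1]: how short can a curve be and still certify the maximum?

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The shortest α-dense curves have length asymptotic to $\vartheta_n/(\omega_{n-1}\alpha^{n-1})$, for a constant $\vartheta_n$. The only general lower bound we know in the literature is $\vartheta_n\ge1$, from the volume of a tube [10] [11]. Sampling the curve at spacing $\alpha/n$ and applying the sphere covering bound of Coxeter, Few and Rogers [12] gives order $\sqrt n$. Our first result is the left inequality in

$$(1-o(1))\frac n{2e}\le\vartheta_n\le(1+o(1))\,n\ln n\qquad(n\to\infty).$$

It applies to all rectifiable curves. The right inequality follows readily from Rogers' theorem [13].

Our second result replaces the uniform density $(\varepsilon/k)^\beta$ by a local one. With $f^*=\max_X f$, put

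$$r(x)=\Big(\frac{f^*-f(x)+\varepsilon}{k}\Big)^\beta,\qquad I(f,\varepsilon)=\int_X r(x)^{1-n}\,dx.$$

For every $f$ satisfying (1), our algorithm builds a certifying curve of length $O(1+I)$. If $f$ satisfies (1) with a constant smaller than $k$, every certifying curve of length $L$ has $I=O(1+L)$. If $f$ is also little Hölder, the sharp coefficient of $I$ is $\vartheta_n/\omega_{n-1}$.

Section 2 recalls the univariate facts. Section 3 treats α-dense curves, Section 4 gives the multivariate algorithm and its optimality, and Section 5 works out examples.

## 2. Optimization of a Single Variable Hölder Function

The two propositions of this section are classical; see [2] [14].

### 2.1. Overestimators

***Definition* 1.** Let $\mathcal H$ be the class of functions satisfying (1) on a given interval or cube. A function is *little Hölder* if $|f(x)-f(y)|=o(|x-y|^{1/\beta})$ uniformly as $|x-y|\to0$. For a nonempty compact subset $S$ of the domain, put

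$$G_S(x)=\min_{y\in S}\big(f(y)+k|x-y|^{1/\beta}\big).$$

Since $\beta>1$, Lipschitz functions are little Hölder.

***Proposition* 1.** If $f\in\mathcal H$, then $G_S$ is the largest member of $\mathcal H$ that agrees with $f$ on $S$.

*Proof.* Since $|x-y|^{1/\beta}$ is a metric, $G_S\in\mathcal H$. By (1), $G_S$ dominates every member that agrees with $f$ on $S$. Taking $y=x$ shows that $G_S=f$ on $S$. ∎

### 2.2. Convergence

***Proposition* 2.** Let $F\in\mathcal H$ on $[0,L]$, with $L>0$, and let $\sigma=(\varepsilon'/k)^\beta$. There is a set $S$ of $\lceil L/(2\sigma)\rceil$ points for which $H=\max G_S$ satisfies

$$\max F\le H\le\max_S F+\varepsilon'.$$

If $F$ is constant, no smaller set has this property.

*Proof.* It suffices that every point of $[0,L]$ be within $\sigma$ of $S$, and for constant $F$ this is necessary. The midpoints of equal subintervals achieve it with the fewest points. ∎

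Below, any univariate method that returns such a bound $H$ may be used.

## 3. α-Dense Curves

### 3.1. Curves and Their Tubes

All curves are rectifiable, and length is counted with multiplicity.

***Definition* 2.** A curve is *α-dense* in a set if it passes within $\alpha$ of each point of the set. Let $\Lambda(\alpha)$ be the infimum of the lengths of curves in $X$ that are α-dense in $X$.

***Lemma* 1** (see [10] [11]). The $t$-neighbourhood of a curve of length $L$ has volume at most $\omega_{n-1}t^{n-1}L+\omega_nt^n$.

*Proof.* Appending a segment of length $l$ to a polygonal line adds at most $\omega_{n-1}t^{n-1}l$ to the volume. This proves the bound for polygonal lines. Approximate a general curve by inscribed ones. ∎

***Remark* 1.** Rescaled to $X$, the nested Lissajous curve of [1] with frequency $p$ has length at most $\sqrt n(\pi p)^{n-1}$. By Lemma 1, the density $\frac12\sin(\pi/p)$ stated in [1, Theorem 3] cannot hold for Euclidean distance when $n$ is large. We do not use that statement.

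We also need an elementary fact [15], obtained by visiting the cells of a grid in turn:

$$\text{any $N$ points of $[0,1]^d$ lie on a closed polygon of length at most } C_dN^{1-1/d}.\tag{2}$$

### 3.2. The Asymptotic Length

Let $\Theta_d$ be the infimum of the densities of periodic coverings of $\mathbb R^d$ by equal balls. Rogers [13] proved that $\Theta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$. The subdivision arguments of this subsection are of a standard kind; Mosconi and Tilli [11] use similar ones for the average distance to a connected set.

***Theorem* 1.** The limit $\kappa_n=\lim_{\alpha\to0}\alpha^{n-1}\Lambda(\alpha)$ exists. The number $\vartheta_n=\omega_{n-1}\kappa_n$ satisfies $1\le\vartheta_n\le\Theta_{n-1}$.

*Proof.* Divide $X$ into $m^n$ cubes, put a scaled α-dense curve in each, and join these curves in serpentine order. This gives

$$\Lambda(\alpha/m)\le m^{n-1}\big(\Lambda(\alpha)+2\sqrt n\big).$$

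Since $\Lambda$ is nonincreasing, taking $m=\lceil\alpha/a\rceil$ yields

$$\limsup_{a\to0}a^{n-1}\Lambda(a)\le\alpha^{n-1}\big(\Lambda(\alpha)+2\sqrt n\big).$$

Letting $\alpha\to0$ along a sequence that realizes the lower limit proves existence. Lemma 1 gives $\vartheta_n\ge1$.

Now scale a periodic covering of $\mathbb R^{n-1}$ of density $\Theta$ so that its balls have radius $\alpha$. The number of balls meeting $[0,1]^{n-1}$ is $N=(\Theta+o(1))/(\omega_{n-1}\alpha^{n-1})$. Project their centres onto this cube and erect a unit segment over each. The segments are α-dense in $X$. By (2), they can be joined, alternately at the top and the bottom, with additional length $o(N)$. Hence $\vartheta_n\le\Theta$. ∎

The next lemma shows that a curve gains nothing by leaving the cube.

***Lemma* 2.** For each $\eta>0$ there is $a_0=a_0(n,\eta)>0$ with the following property. If a curve in $\mathbb R^n$ is α-dense in a cube $Q$ of side $s$, and $\alpha\le a_0s$, then its length in the interior of $Q$ is at least $(1-\eta)\kappa_ns^n\alpha^{1-n}$.

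*Proof.* Scale so that $s=1$. Let $\ell$ be the length in question; we may assume $\ell\le\kappa_n\alpha^{1-n}$. Let $Q'$ be the concentric cube of side $1-4\sqrt\alpha$.

Among the maximal arcs lying in the interior of $Q$, keep those that come within $\alpha$ of $Q'$. Together they are α-dense in $Q'$. Either there is only one, or each has an endpoint on $\partial Q$ and so has length at least $\sqrt\alpha$. Their number is thus $N\le1+\kappa_n\alpha^{1/2-n}$.

Add a closed polygon through their $2N$ endpoints, as in (2), and double every other edge of it. The resulting graph is connected and all its degrees equal four. An Euler tour has length at most

$$\ell+O(N^{1-1/n})=\ell+o(\alpha^{1-n}).$$

Its nearest-point projection onto $Q'$ is no longer and is α-dense in $Q'$. By Theorem 1, $\ell\ge(\kappa_n-o(1))\alpha^{1-n}$. ∎

### 3.3. The Lower Bound in High Dimension

To find a point far from a short curve, we start at a random point and move by a Brownian motion that sticks to the faces of a polyhedron. This is the continuous form of the edge walk that Lovett and Meka [16] introduced in discrepancy theory. Let $Z$ denote a standard normal variable.

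***Lemma* 3.** Let $e_1,e_2,\dots$ be unit vectors of $\mathbb R^n$, let $h_i>0$ tend to infinity, and let $T>0$. There is a random vector $D$ such that:

(a) $\langle D,e_i\rangle\le h_i$ for all $i$;

(b) $\mathbb E e^{\langle D,v\rangle}\le e^{T|v|^2/2}$ for all $v\in\mathbb R^n$;

(c) $\displaystyle\mathbb E|D|^2\ge nT-\int_0^T\sum_i\Pr\big(\sqrt t\,|Z|\ge h_i\big)\,dt$.

*Proof.* Call $i$ *tight* at time $t$ if $\langle D_t,e_i\rangle=h_i$. Put $D_0=0$ and $dD_t=P_t\,dB_t$, where $B$ is a standard Brownian motion and $P_t$ projects onto the orthogonal complement of the tight vectors.

A tight index stays tight. A new index can become tight only if $P_te_i\ne0$, and it then lowers the rank of $P_t$. Since $h_i\to\infty$, only finitely many constraints matter in a bounded region. The process is therefore defined in at most $n+1$ successive pieces, and $D=D_T$ satisfies (a).

The continuous martingale $\langle D_t,v\rangle$ has quadratic variation at most $t|v|^2$, which gives (b).

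By the Dambis–Dubins–Schwarz theorem, $\langle D_t,e_i\rangle$ is a Brownian motion read at a time at most $t$. By the reflection principle, $i$ is tight at time $t$ with probability at most $\Pr(\sqrt t\,|Z|\ge h_i)$. Finally,

$$\mathbb E|D_T|^2=\int_0^T\mathbb E\operatorname{rank}P_t\,dt,$$

and the rank is at least $n$ minus the number of tight indices. This gives (c). ∎

***Theorem* 2.** There is an absolute constant $C$ such that, for all $n\ge2$ and $\alpha>0$, every α-dense curve in $X$ has a length $L$ satisfying

$$\omega_{n-1}\alpha^{n-1}(L+\alpha)\ge\big(1-Cn^{-1/4}\ln n\big)\frac n{2e}.$$

In particular, $\vartheta_n\ge(1-o(1))\,n/(2e)$.

*Proof.* We may assume that $n$ is large. All implied constants in this proof are absolute. Put

$$\tau=n^{-1/4},\qquad R=n^{-3/n},\qquad b=(1-\tau)R.$$

*Step 1: counting arcs.* Dilate by $1/\alpha$ and cut the curve into $N\le1+L/(\alpha\tau)$ arcs of length at most $\tau$. Reflect repeatedly in the faces of the dilated cube. We obtain a periodic, locally finite family of arcs $A_i$ whose union is 1-dense in $\mathbb R^n$.

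Let $p$ be uniform in a period cell, and let $d_i=\operatorname{dist}(p,A_i)$. A period cell consists of $2^n$ copies of the cube, so Lemma 1 gives

$$\mathbb E_p\#\{i:d_i\le t\}\le\nu t^n\quad(t\ge R),\qquad\text{where }\nu=\alpha^n\Big(\frac{\omega_{n-1}L}{\alpha R}+N\omega_n\Big).\tag{3}$$

Since $\omega_n/\omega_{n-1}=O(n^{-1/2})$, we have

$$\nu\le(1+O(\tau))\,\omega_{n-1}\alpha^{n-1}(L+\alpha).$$

It thus suffices to bound $\nu$ from below, and we may assume $\nu\le n/2$. Taking $t=1$ in (3) shows that $\nu\ge1$. Taking $t=R$ shows that the event $E=\{d_i>R\text{ for all }i\}$ has probability at least $1-n^{-2}$. Set

$$T=\frac{2b^2}{n^2}\ln\frac{n^4}{2\nu}=O(n^{-2}\ln n).$$

*Step 2: moving away from the arcs.* Fix $p\in E$. Let $y_i$ be a point of $A_i$ nearest to $p$, and put

$$u_i=d_i^2-R^2,\qquad e_i=\frac{y_i-p}{d_i},\qquad h_i=\frac{(1-\tau)u_i}{2d_i}.$$

Take $D$ from Lemma 3. With $\gamma_i$ the arclength parametrization of $A_i$, put

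$$W_i=\int|\langle D,\gamma_i'(l)\rangle|\,dl.$$

For $y\in A_i$ we have $|\langle D,y-y_i\rangle|\le W_i$. Hence, by (a),

$$\begin{aligned}|p+D-y|^2&=|p-y|^2+|D|^2-2\langle D,y_i-p\rangle-2\langle D,y-y_i\rangle\\&\ge R^2+|D|^2-(2W_i-\tau u_i).\end{aligned}$$

Some arc comes within 1 of $p+D$. Therefore

$$1\ge R^2+|D|^2-S,\qquad\text{where }S=\sup_i(2W_i-\tau u_i).\tag{4}$$

*Step 3: the bending of the arcs is negligible.* Let $\mu=n/\tau$. Each arc has length at most $\tau$, so Jensen's inequality along the arc and (b) give

$$\mathbb Ee^{2\mu W_i}\le2e^{2\mu^2\tau^2T}.$$

Using Jensen's inequality again, and then $\ln x\le x$, we get

$$\mathbb ES\le\frac1\mu\ln\sum_i\mathbb Ee^{2\mu W_i-nu_i}\le2n\tau T+\frac2\mu\sum_ie^{-nu_i}.$$

Together with (4) and (c), this shows that every $p\in E$ satisfies

$$1\ge R^2+nT-\int_0^T\sum_i\Pr(\sqrt t\,|Z|\ge h_i)\,dt-2n\tau T-\frac2\mu\sum_ie^{-nu_i}.\tag{5}$$

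*Step 4: averaging over $p$.* By (3), for $u\ge0$ the expected number of indices with $u_i\le u$ is at most

$$\nu(R^2+u)^{n/2}\le\nu n^{-3}e^{nu/(2R^2)}.$$

Integrating against $ne^{-nu}\,du$ gives

$$\mathbb E_p\Big[\mathbf 1_E\sum_ie^{-nu_i}\Big]=O(n^{-2}).$$

On $E$ we have $h_i=b\sinh\ln(d_i/R)\ge b\ln(d_i/R)$. So $h_i\le z$ implies $d_i\le Re^{z/b}$, and (3) gives

$$\mathbb E_p\Big[\mathbf 1_E\sum_i\Pr(\sqrt t\,|Z|\ge h_i)\Big]\le\nu n^{-3}\,\mathbb Ee^{n\sqrt t|Z|/b}\le2\nu n^{-3}e^{n^2t/(2b^2)}.$$

The last expression equals $n$ at $t=T$, so its integral over $[0,T]$ is at most $2b^2/n$. Integrating (5) over $E$ now yields

$$1\ge R^2+\frac{2b^2}n\Big(3\ln n+\ln\frac n{2\nu}-1\Big)-O\Big(\frac{\tau\ln n}n\Big).$$

Since $R^2\ge1-6(\ln n)/n$ and $b^2=1-O(\tau)$, it follows that

$$\ln\frac n{2\nu}-1\le O(\tau\ln n).$$

Thus $\nu\ge(1-O(\tau\ln n))\,n/(2e)$, as required. ∎

***Remark* 2.** We do not close the remaining gap of order $\ln n$. Since $\vartheta_n\le\Theta_{n-1}$, a superlinear lower bound for curves would also improve the order of the bound $\Theta_d\ge(e^{-3/2}-o(1))d$ of [12].

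## 4. Optimization of a Multivariate Hölder Function

### 4.1. Reduction along a Fixed Curve

***Definition* 3.** A curve $\gamma$ in $X$ *certifies* $f$ at accuracy $\varepsilon$ if

$$\max_XG_\gamma\le\max_\gamma f+\varepsilon.$$

By Proposition 1, this holds exactly when (1) and the values of $f$ on $\gamma$ imply $f^*\le\max_\gamma f+\varepsilon$.

A curve certifies every $f\in\mathcal H$ if and only if it is $(\varepsilon/k)^\beta$-dense. Sufficiency is the content of [1, Theorem 4], and necessity follows by taking $f$ constant.

The two-stage method of [1] also spends part of the accuracy on the univariate problem. It follows an α-dense curve, which we parametrize by arclength, and applies the univariate Hölder bound with accuracy $\varepsilon-k\alpha^{1/\beta}$.

***Corollary* 1.** As $\varepsilon\to0$, the least worst-case number of evaluations of the two-stage method, over all $\alpha$ and all curves, is asymptotic to

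$$\frac{\vartheta_n}{2\omega_{n-1}}\Big(\frac{n^n}{(n-1)^{n-1}}\Big)^\beta\Big(\frac k\varepsilon\Big)^{\beta n}.$$

*Proof.* Let $\rho=(\varepsilon/k)^\beta$ and write $\alpha=\rho(1-u)^\beta$, with $0<u<1$. By Proposition 2, the least count for this $\alpha$ is $\Lambda(\alpha)/(2\rho u^\beta)+O(1)$. Theorem 1 applies uniformly in $u$, because $\alpha\le\rho$. The product $u(1-u)^{n-1}$ is largest at $u=1/n$. ∎

### 4.2. Description of the Algorithm

We combine dyadic branch and bound, as in [2] [8], with sweeps of variable density. Fix $0<\eta\le1/8$ and $M\ge1$, and put $\psi(s)=k(s/M)^{1/\beta}$.

#### 4.2.1. Initialization

The only active cube is $X$.

#### 4.2.2. Iterative Steps

The active cubes have a common side $s$. Evaluate $f$ at their centres, and let $\varphi$ be the largest value found at any centre so far. For each active cube $Q$ with centre $c$, put $g=\varphi-f(c)+\varepsilon$ and proceed as follows.

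1. If $g<\psi(s)$, split $Q$.
2. Otherwise, *sweep* $Q$. Put $\alpha=((1-3\eta)g/k)^\beta$ and choose an α-dense curve $\gamma_Q$ in $Q$ of length at most $s(\Lambda(\alpha/s)+1)$. Use Proposition 2 to obtain $H_Q$ with
$$\max_{\gamma_Q}f\le H_Q\le\max_{\gamma_Q}f+\eta g.$$
3. After a sweep, close $Q$ if $H_Q\le f(c)+2\eta g$, and split it otherwise.

The $2^n$ children of each split cube are active at the next step.

#### 4.2.3. Stopping Criterion

Stop when no cube is active. Join each centre to its parent's centre by a doubled segment, and join both ends of each sweep to the centre of its cube. This gives a single closed curve $\gamma$ through all evaluation points. A cube of side $s$ contributes at most $3\sqrt n\,s$ to its length, plus $s\Lambda(\alpha/s)$ if it was swept.

### 4.3. Convergence Theorem

***Theorem* 3.**

(i) For every $f\in\mathcal H$ and $\varepsilon>0$, the algorithm stops and $\gamma$ certifies $f$. The length of $\gamma$ is at most $C(1+I(f,\varepsilon))$, where $C$ depends only on $n,\beta,\eta,M$.

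(ii) Given $\zeta>0$, one can choose $\eta$ and $M$, depending only on $n,\beta,\zeta$, so that every little Hölder $f\in\mathcal H$ satisfies

$$\operatorname{length}(\gamma)\le(1+\zeta)\frac{\vartheta_n}{\omega_{n-1}}I(f,\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

The $O(1)$ term may depend on $f$ and on the parameters.

*Proof.* (i) We always have $g\ge\varepsilon$. Once $\psi(s)\le\varepsilon$ and $k(\sqrt n s)^{1/\beta}\le\eta\varepsilon$, every active cube is swept and closed, so the algorithm stops. On a closed cube,

$$f\le G_\gamma\le H_Q+k\alpha^{1/\beta}\le\varphi+\varepsilon-\eta g.\tag{6}$$

The closed cubes cover $X$ and $\varphi\le\max_\gamma f$, so $\gamma$ certifies $f$.

We use the following estimate twice. If $r\le As_Q$ on each cube $Q$ of a family of distinct dyadic cubes with sides $s_Q$, then summing a geometric series gives

$$\sum_Qs_Q=\int_X\sum_{Q\ni x}s_Q^{1-n}\,dx\le2A^{n-1}I(f,\varepsilon).\tag{7}$$

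At each step a maximizer lies in an active cube or in a closed one. Hence

$$f^*-\varphi\le\max\{k(\sqrt n s)^{1/\beta},\varepsilon\}.$$

A split cube has either $g<\psi(s)$ or $\eta g<k(\sqrt n s)^{1/\beta}$. Moreover $\varepsilon\le g$, and

$$k\,r(x)^{1/\beta}=(f^*-\varphi)+(f(c)-f(x))+g.\tag{8}$$

It follows that $r=O(s)$ on every split cube, and so on every active cube other than $X$. Each sweep has $\alpha/s\ge(1-3\eta)^\beta/M$, and therefore has length $O(s)$. Now (7) proves (i).

(ii) Take $M$ so large that $\Lambda(a)\le(1+\eta)\kappa_na^{1-n}$ for $a\le2/M$. Choose a dyadic $\delta\le1$ such that $f$ oscillates by at most $\eta^2\psi(s)$ on every cube of side $s\le\delta$. Assume $\varepsilon<\eta\psi(\delta)$.

We first show that, at every step with $s\le\delta$,

$$f^*-\varphi\le\eta\max\{\psi(s),\varepsilon\}.\tag{9}$$

Follow a chain of active cubes containing a maximizer until one is closed, and let $s_0$ be its side. For this cube, (6) gives $\eta\psi(s_0)\le\eta g\le\varepsilon$, so $s_0<\delta$. For $s_0\le s\le\delta$ we have $f^*-\varphi\le\eta^2\psi(s)$. For $s<s_0$ we have $f^*-\varphi\le\eta^2\psi(s_0)\le\eta\varepsilon$. This proves (9).

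By (8) and (9), on an active cube of side $s\le\delta$,

$$k\,r^{1/\beta}\le(1+2\eta)\max\{g,\psi(s)\}.\tag{10}$$

Every sweep of such a cube closes it, since $f$ oscillates there by at most $\eta g$.

Now let $Q$ be active with side $s\le\delta/2$. Its parent was split without a sweep, so (10) applied to the parent gives

$$r\le2(1+2\eta)^\beta s/M\quad\text{on }Q.\tag{11}$$

Suppose that $Q$ is swept. Since $g\le k\,r(c)^{1/\beta}$, (11) gives $\alpha/s\le2/M$. The choice of $M$ and (10) then give

$$s\Lambda(\alpha/s)\le(1+\eta)\kappa_ns^n\alpha^{1-n}\le(1+\eta)\Big(\frac{1+2\eta}{1-3\eta}\Big)^{\beta(n-1)}\kappa_n\int_Qr^{1-n}.$$

These swept cubes are closed, so their interiors are disjoint. By (7) and (11), the terms $3\sqrt n\,s$ from all active cubes of side at most $\delta/2$ add up to at most

$$6\sqrt n\,\big(2(1+2\eta)^\beta/M\big)^{n-1}I(f,\varepsilon).$$

The cubes of side at least $\delta$ contribute an amount bounded independently of $\varepsilon$. Choosing $\eta$ small and then $M$ large proves (ii). ∎

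***Remark* 3.** The algorithm presupposes nearly shortest dense curves of the unit cube, which do not depend on $f$. If the parallel segments of Theorem 1 are used instead, the same proof gives (ii) with $\Theta_{n-1}$ in place of $\vartheta_n$. By Theorem 2, this simpler choice loses at most a factor $O(\ln n)$.

### 4.4. Optimality

The next bounds hold even for curves chosen with full knowledge of $f$.

***Theorem* 4.** Suppose that $f$ satisfies (1) with $\lambda k$ in place of $k$, where $\lambda<1$. Let a curve of length $L$ certify $f$ at accuracy $\varepsilon$, with respect to the constant $k$.

(i) We have $I(f,\varepsilon)\le C(1+L)$, where $C$ depends only on $n,\beta,\lambda$.

(ii) If $f$ is little Hölder, then for every $\zeta>0$,

$$L\ge(1-\zeta)\frac{\vartheta_n}{\omega_{n-1}}I(f,\varepsilon)-C',$$

where $C'$ is independent of $\varepsilon$ and of the curve.

*Proof.* Put $q=r^{1/\beta}$, so that $|q(x)-q(y)|\le\lambda|x-y|^{1/\beta}$. Certification implies that each $x\in X$ has a point $y$ on the curve with $|x-y|\le r(y)$. For this point $q(y)\le q(x)+\lambda q(y)$, and so

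$$|x-y|^{1/\beta}\le q(y)\le q(x)/(1-\lambda).\tag{12}$$

(i) Consider the balls $B(y,r(y))$ centred on the curve. By the Vitali covering lemma there are disjoint balls $B(y_j,r_j)$ among them such that each $B(y,r(y))$ meets one with $r_j\ge r(y)/2$. For $x$ and $y$ as above, and this index $j$,

$$|x-y_j|\le r_j+2r(y)\le5r_j,\qquad q(y_j)\le q(x)+\lambda\big(q(y_j)+2q(y)\big).$$

By (12), $q(y_j)\le3q(x)/(1-\lambda)^2$. The points assigned to $j$ have volume at most $\min\{1,\omega_n(5r_j)^n\}$. Hence

$$I(f,\varepsilon)\le C\sum_j\min\{r_j,1\}.$$

If there are at least two balls, the curve has length at least $r_j$ inside each of them. In all cases the sum is at most $1+L$.

(ii) Fix $0<\eta\le1/2$. By (12), $|x-y|$ is small when $r(x)$ is small. As $f$ is little Hölder, we can then derive (12) again with $\eta$ in place of $\lambda$. So there is $\delta_1>0$, independent of $\varepsilon$, such that

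$$r(x)\le\delta_1\quad\Longrightarrow\quad\text{the curve passes within }(1-\eta)^{-\beta}r(x)\text{ of }x.\tag{13}$$

Take $a_0$ from Lemma 2 and put $M=2\cdot5^\beta/a_0$. Choose $\delta<1$ so that $a_0\delta\le\delta_1$ and so that, for $s\le\delta$, the function $q$ oscillates by at most $\eta(s/M)^{1/\beta}$ on cubes of side $2s$. This choice is independent of $\varepsilon$.

Partition $X$ into the maximal dyadic cubes $Q$ whose side satisfies $s\le M\min_Qr$. Those with $s>\delta$ contribute at most $(M/\delta)^{n-1}$ to $I(f,\varepsilon)$.

Let $Q$ have side $s\le\delta$, and put $m=\min_Qq$. Its parent contains a point with $r<2s/M$. Thus

$$(s/M)^{1/\beta}\le m\le(1+\eta)(2s/M)^{1/\beta},\qquad q\le(1+\eta)m\ \text{ on }Q.$$

The number $\alpha=((1+\eta)m/(1-\eta))^\beta$ therefore satisfies $\max_Qr\le\alpha\le a_0s\le\delta_1$. By (13), the curve is α-dense in $Q$. By Lemma 2, its length in the interior of $Q$ is at least

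$$(1-\eta)\kappa_ns^n\alpha^{1-n}\ge(1-\eta)\Big(\frac{1-\eta}{1+\eta}\Big)^{\beta(n-1)}\kappa_n\int_Qr^{1-n}.$$

Summing over these cubes and taking $\eta$ small completes the proof. ∎

## 5. Examples

The following values are computed from the theorems; no numerical experiments were made.

1) If $f$ is constant, then $I=(k/\varepsilon)^{\beta(n-1)}$. This is the worst case, and a fixed curve is optimal.

2) Let $f$ be of class $C^2$, with Hölder constant smaller than $k$ and a unique maximizer. Suppose that the maximizer is interior and that the Hessian $-A$ there is negative definite. With $m=\beta(n-1)>n/2$, rescaling by $\sqrt\varepsilon$ gives

$$I(f,\varepsilon)\sim\frac{(2\pi)^{n/2}\,\Gamma(m-n/2)}{\Gamma(m)\sqrt{\det A}}\;k^m\varepsilon^{n/2-m}.$$

By Theorems 3 and 4, the least length of a certifying curve is asymptotic to $\vartheta_n/\omega_{n-1}$ times this quantity. Its ratio to the length of the best fixed curve is of order $\varepsilon^{n/2}$.

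3) The third test problem of [1] minimizes $|x+y-\frac14|^{2/3}-3\cos(x/2)$ on $[-\frac12,\frac12]^2$, with $\beta=3/2$. Change the sign and put $u=x+y-\frac14$. Then $r\ge c(|u|+|x|^3)$ for some $c>0$, and the reciprocal of this bound is integrable. By Theorem 3(i), the length of our curve stays bounded as $\varepsilon\to0$. Every $(\varepsilon/k)^\beta$-dense curve has length at least of order $\varepsilon^{-3/2}$.
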